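# Two Candidates per Point: The Exact Exponent of Mini-Batch Greedy Quantisation with Rough Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy minimisation of maximum mean discrepancy (MMD) becomes cheap when each iteration searches only a small random mini-batch. Existing error bounds for this algorithm are no better than those for independent sampling. We determine its convergence exponent for Matérn kernels of order $\alpha/2\le 1/2$, including the Laplace kernel, and for every smooth positive target density on a torus of dimension $d\ge2$. If one point is kept from each mini-batch of fixed size $b\ge2$, the expected squared MMD after $m$ iterations is $m^{-1-\alpha/(d+\alpha)+o(1)}$. Two candidates per point therefore beat Monte Carlo by a power of $m$. The exponent cannot be improved by any larger fixed mini-batch, or by selecting any fixed number of points simultaneously.

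## 1 Introduction

To quantise a distribution $\mu$ is to replace it by an equally weighted finite point set. When quality is measured by MMD, a common approach is to add points greedily. Teymur et al. (2021) made this practical by drawing $b$ fresh candidates at each iteration and keeping the best $s$ of them, chosen jointly. Their Theorem 3 bounds the expected squared MMD after $m$ iterations by a term of order $1/b$, plus a term of order $1/m$ up to logarithms. They concluded that $b$ must grow with $m$, and their experiments suggested that $s>1$ helps.

Keeping an arbitrary candidate already gives an error of order $1/m$. The bound therefore does not say whether the optimisation achieves anything, or what is gained by increasing $b$ or $s$. The analyses of Chen et al. (2019) and Pronzato (2023) also stop at order $1/m$. The faster guarantee for kernel herding (Chen et al., 2010) needs a condition that fails in infinite dimension (Bach et al., 2012). Recent bounds for greedy vector balancing concern finite sets of vectors (Czerwiński et al., 2026).

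Faster rates are known for other algorithms. Karvonen and Santin (2026) prove that sequential Bayesian quadrature is rate-optimal for Sobolev kernels, using optimised weights and a search over the domain. The power of two choices (Azar et al., 1999) was brought to discrepancy by Dwivedi et al. (2019), whose Haar wavelet rule attains near-optimal star discrepancy. Kernel thinning (Dwivedi and Mackey, 2024) builds on the self-balancing walk of Alweiss et al. (2021). For the spectral decay considered here, the halving bound of Carrell et al. (2025) has order $m^{-1-\alpha/(2d+\alpha)}$ up to logarithms, in squared MMD to the input sample. These thinning methods use specially designed selection probabilities, and their analyses do not cover the greedy rule.

This paper contributes the following, for rough Matérn kernels on the torus:

- For $s=1$ and any fixed $b\ge2$, the squared MMD is $O(m^{-1-\alpha/(d+\alpha)+\varepsilon})$, in expectation and almost surely.
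- For all fixed $s$ and $b$, its expectation is at least of order $m^{-1-\alpha/(d+\alpha)}$. The cheapest version of the algorithm thus already has the best exponent.
- For all fixed $s$ and $b\ge2$, the squared MMD is $O(m^{-1-\alpha/(d+2\alpha)+\varepsilon})$.

Section 2 gives background and Section 3 describes the algorithm. The results are stated in Section 4 and discussed in Section 5. All proofs are in the supplement.

## 2 Background

### 2.1 Maximum Mean Discrepancy

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and consider a kernel $k(x-y)$, where $k(x)=\sum_{\xi\in\mathbb Z^d\setminus\{0\}}\lambda(\xi)e^{2\pi i\xi\cdot x}$. For a signed measure $D$ put

$$\|D\|_k^2:=\iint k(x-y)\,dD(x)\,dD(y)=\sum_{\xi\ne0}\lambda(\xi)|\hat D(\xi)|^2. \tag{1}$$

Then $\mathrm{MMD}_{\mu,k}(\nu)=\|\nu-\mu\|_k$. Adding a constant to $k$ does not change the MMD.

### 2.2 Rough Matérn Kernels

We take

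$$\lambda(\xi)=(\kappa^2+|\xi|^2)^{-\beta/2},\qquad \beta:=d+\alpha,\qquad 0<\alpha\le1,\qquad\kappa\ge0. \tag{2}$$

For $\kappa>0$ this is the periodised Matérn kernel of order $\alpha/2$, up to constants, and $\alpha=1$ gives the Laplace kernel. The case $\kappa=0$, $\alpha=1$ is the periodic form of the energy distance used by Mak and Joseph (2018).

By Poisson summation, $k$ is $\alpha$-Hölder and is real-analytic away from $0$. Near $0$ it equals $k_1(z)+|z|^\alpha k_2(z)$, with $k_1,k_2$ analytic and $k_2(0)\ne0$.

For a smooth positive target, $m$ independent samples have expected squared MMD of order $m^{-1}$. The best $m$-point sets achieve order $m^{-1-\alpha/d}$ (Brandolini et al., 2014).

## 3 Methods

### 3.1 The Mini-Batch Algorithm

We study Algorithm 3 of Teymur et al. (2021) without modification. Let $\nu_t$ be the empirical distribution of the $ts$ points chosen in the first $t$ iterations, and set

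$$D_t:=ts\,\nu_t-(t+1)s\,\mu,\qquad f_t:=k*D_t,$$

with $D_0=-s\mu$. The next iteration receives candidates $X_1,\dots,X_b$ and keeps $v_j$ copies of $X_j$. Minimising the resulting MMD amounts to choosing

$$v\in\underset{v\in\mathbb N_0^b,\ \sum_j v_j=s}{\operatorname{argmin}}\ \ 2\sum_jv_jf_t(X_j)+\sum_{i,j}v_iv_jk(X_i-X_j). \tag{3}$$

When $s=1$ the candidate with the smallest value of $f_t$ is kept. With $\mathcal F_t$ denoting the history, the selected points have intensity

$$p_t(x):=b\,\mathbb E[v_1\mid X_1=x,\mathcal F_t]$$

with respect to $\mu$.

### 3.2 Outline of the Analysis

A heuristic predicts the rate. If $p_t$ responded linearly to $f_t$, the Fourier mode $\xi$ would be damped at rate $\lambda(\xi)$. It would then contribute $\min(1,m\lambda(\xi))$ to $\|D_m\|_k^2$, and these contributions sum to order $m^{d/\beta}$.

The actual response depends on ranks, and it is weak wherever $f_t$ has few close competitors. The proof must stop the error from accumulating in such places. It has three steps:

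1. Since $p_t$ essentially decreases with $f_t$, the energy in the differences of $f_t$ is dissipated at every scale.
2. A localised version of this estimate shows that the error cannot concentrate on sets that are small at every resolution.
3. At most times, damping fails only on such sets.

The first two steps adapt the difference-quotient and local energy methods of elliptic regularity (Giaquinta, 1983). The lower bound shows that randomness from recent iterations makes the averaged response Lipschitz, so that fine scales cannot be corrected in time. It uses the Halász–Montgomery large values argument (Montgomery, 1971).

## 4 Theoretical Assessment

The following two assumptions apply throughout.

**Standing Assumption 1.** The dimension is $d\ge2$, the kernel is given by (2), and $\mu$ has a positive $C^\infty$ density $q$ on $\mathbb T$.

**Standing Assumption 2.** Candidates are drawn independently from $\mu$, the mini-batch size is $b\ge2$, and ties in (3) are broken uniformly at random.

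The main result concerns myopic selection.

**Theorem 1.** *Let $s=1$. For every $\varepsilon>0$ there is a constant $C=C(k,\mu,b,\varepsilon)$ such that, for all $m\ge1$,*

$$\mathbb E\big[\mathrm{MMD}_{\mu,k}(\nu_m)^2\big]\le C\,m^{-1-\frac{\alpha}{d+\alpha}+\varepsilon}.$$

*The same bound holds almost surely, with a random constant.*

The proof is in Appendices A.1–A.4. The selected points are thus polynomially more accurate than the whole pool of $bm$ candidates. The next result shows that the exponent is sharp, even if non-myopic selection is allowed.

**Theorem 2.** *For every $s\ge1$ there are $c,C>0$, depending only on $k,\mu,s$, such that, for all $b\ge2$ and $m\ge1$,*

$$\mathbb E\big[\mathrm{MMD}_{\mu,k}(\nu_m)^2\big]\ge c\,b^{-C}\,m^{-1-\frac{\alpha}{d+\alpha}}.$$

The proof is in Appendix A.5.

**Remark 1.** For the Laplace kernel, the exponents of the squared MMD are $1$ for independent sampling, $1+1/(d+1)$ for the greedy choice between two candidates, and $1+1/d$ for optimal points. One extra candidate secures the fraction $d/(d+1)$ of the available gain in the exponent.

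**Remark 2.** For fixed $s$, Theorem 2 shows that the remaining gain is out of reach unless $b$ grows like a power of $m$. Any benefit of a fixed $s>1$ over $s=1$ is at most a factor $m^{o(1)}$.

Finally, the non-myopic algorithms also beat Monte Carlo by a power.

**Theorem 3.** *For every $s\ge1$, the conclusions of Theorem 1 hold with the rate $m^{-1-\frac{\alpha}{d+2\alpha}+\varepsilon}$ and a constant that also depends on $s$.*

This is proved alongside Theorem 1 in Appendix A.4.

## 5 Discussion

For rough Matérn kernels, the myopic mini-batch algorithm has the same convergence exponent for every fixed $b\ge2$. That exponent lies strictly between those of Monte Carlo and optimal quantisation.

The results have limits. They cover smooth targets on tori with $d\ge2$, independent candidates, and Matérn order at most $1/2$. The upper bounds lose a factor $m^\varepsilon$, and for $s>1$ Theorems 2 and 3 do not match. Open problems include: (i) closing that gap; (ii) finding the rate when $b$ or $s$ grows polynomially with $m$; (iii) treating smoother kernels and Stein kernels on $\mathbb R^d$.

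# Supplementary Material

Appendix A.1 collects basic estimates. Appendix A.2 shows that the error cannot concentrate, and Appendix A.3 gives two lemmas for $s=1$. The theorems are proved in Appendices A.4 and A.5.

## A Proof of Theoretical Results

### A.1 Notation and Basic Estimates

Fix a small $\delta>0$ and a large horizon $m$, and put $R:=m^\delta$. Constants, including those implied by $\lesssim$, may depend on $k,\mu,s,b,\delta$. The symbols $\lessapprox$ and $\tilde O$ also allow a fixed power of $\log m$.

The scales $h,r,\rho$ lie in $\{1,\frac12,\frac14,\dots\}$, and an $r$-cube is a dyadic cube of side $r$. Volumes $|A|$, unmarked integrals and $L^p$ norms refer to Lebesgue measure. Time intervals consist of integers, and $\operatorname{avg}_J$ is the average over $t\in J$. We omit $t$ when it is fixed, and write $\Delta u=u(y)-u(z)$.

Put $\psi_t:=p_t-s$. Then $|\psi_t|\le bs$, and $D_{t+1}-D_t$ has conditional mean $\psi_t\,d\mu$.

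**Averaging kernels.** Fix an even smooth probability density $\theta$ on $\mathbb R^d$, supported in $[-2,2]^d$ and positive on $[-1,1]^d$, with $\hat\theta\ge0$. Let $\theta_r$ be the periodisation of $r^{-d}\theta(\cdot/r)$. The operator $a_hu:=u-\theta_h*u$ has symbol $1-\hat\theta(h\xi)\asymp\min(1,h^2|\xi|^2)$.

Let $\omega_r$ be the probability density on $\mathbb T$ proportional to $(1+|y|/r)^{-10d}$. Then

$$\omega_r(x-y)\,\omega_r(x-z)\lesssim\omega_r(y-z)\big(\omega_r(x-y)+\omega_r(x-z)\big), \tag{4}$$

and so $\omega_r*\omega_r\lesssim\omega_r$. Define the oscillation

$$\operatorname{osc}_ru(x):=\iint\omega_r(x-y)\,\omega_r(x-z)\,|\Delta u|\,dy\,dz$$

and the dissipation

$$g_r(y):=r^\alpha+\int\theta_r(y-z)\,|\Delta f|\,|\Delta p|\,dz .$$

Let $g_r^*$ be defined like $g_r$, with $\omega_r$ in place of $\theta_r$. Comparing the kernels gives

$$g_r^*\lesssim\sum_{r'\ge r}(r/r')^{9d}g_{r'}. \tag{5}$$

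**Frequency decomposition.** Fix a smooth radial cutoff $0\le\varphi\le1$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $S_r$ have symbol $\varphi(r\xi)$, and put $P_r:=S_r-S_{2r}$.

Say that a symbol has *size $N$ at scale $r$* if its derivatives of each order $j$ are $O(Nr^j)$ on $\frac1{8r}\le|\xi|\le\frac8r$. On functions with spectrum in $\mathcal A_r:=\{\frac1{4r}\le|\xi|\le\frac4r\}$, such a multiplier is convolution with a mean-zero kernel bounded by

$$C_jN r^{-d}(1+|y|/r)^{-j}\qquad\text{for every }j. \tag{6}$$

This follows from Poisson summation. In particular $\omega_r*|P_ru|\lesssim\operatorname{osc}_ru$.

We use the energies

$$\mathcal E(t):=\|D_t\|_k^2,\qquad W_h(t):=\int a_hf_t\,dD_t,\qquad e_h(t):=h^{-\beta}\|P_hf_t\|_2^2 .$$

They satisfy $0\le W_h\le\mathcal E\asymp\sum_he_h$ and $\sum_{r\le h}e_r\lesssim W_h$.

**Lemma 1.** *At every time:*

(a) $\int f\psi\,d\mu\le C-c\|f\|_1$;

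(b) $\Delta f\,\Delta p\le-|\Delta f||\Delta p|+C|y-z|^\alpha$;

(c) $2\int(a_hf)\psi\,d\mu\le-c\int g_h+Ch\|f\|_1+Ch^\alpha$;

(d) $\operatorname{osc}_rf\cdot\operatorname{osc}_rp\lesssim\omega_r*g_r^*$.

*Proof.* The quadratic term in (3) is bounded. Comparing with $s$ copies of the better of $X_1,X_2$ gives $\int f\psi\,d\mu\le C-\frac s2\mathbb E|f(X_1)-f(X_2)|$. Since $\int f=0$ and $q\ge c$, (a) follows.

Fix $X_2,\dots,X_b$, and let $O_x$ be the objective (3) when $X_1=x$. Then $O_y(v)-O_z(v)=2v_1\Delta f+O(|y-z|^\alpha)$. If $v$ minimises $O_y$ and $v'$ minimises $O_z$, we obtain

$$0\le O_y(v')-O_y(v)\le2(v_1'-v_1)\Delta f+C|y-z|^\alpha. \tag{7}$$

Multiplicities are integers, so $p(y)>p(z)$ implies $f(y)\le f(z)+C|y-z|^\alpha$. This gives (b).

The left side of (c) equals $\iint\theta_h(y-z)\,\Delta f\,\big(q(y)\Delta p+\psi(z)\Delta q\big)$. Apply (b) to the first term and $|\Delta q|\lesssim h$ to the second.

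For (d), let $\nu$ have density $\omega_r(x-\cdot)$ and put $\eta(y):=C|y-x|^\alpha$. For each level set $B=\{p>\tau\}$ there is a number $\vartheta$ with $f-\eta\le\vartheta$ on $B$ and $f+\eta\ge\vartheta$ off $B$. For $y\in B$ and $z\notin B$ it follows that

$$|f(y)-\vartheta|+|f(z)-\vartheta|\le|\Delta f|+2\eta(y)+2\eta(z).$$

The $\nu\otimes\nu$ integral of the left side over $B\times B^c$ is at least $\frac12\nu(B)\nu(B^c)\operatorname{osc}_rf(x)$. Integrate over $\tau\in[0,bs]$ and use (4). $\square$

**Lemma 2.** *Let $\Phi$ map $\mathbb T$ measurably into a separable Hilbert space, with $\sup\|\Phi\|\le\sigma_\infty$ and $\int\|\Phi\|^2\le\sigma_2^2$. Put $Y_t:=\int\Phi\,dD_t$ and $\gamma_t:=\int\Phi\psi_t\,d\mu$. For any fixed $j$, with probability at least $1-m^{-j}$, every interval $J=[t_0,t_1)\subset[0,m)$ satisfies*

$$\Big|\|Y_{t_1}\|^2-\|Y_{t_0}\|^2-2\sum_J\langle Y_t,\gamma_t\rangle\Big|\lessapprox B_J+\sqrt{B_J}\max_{t_0\le t\le t_1}\|Y_t\|, \tag{8}$$

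*where $B_J:=|J|\sigma_2^2+\sigma_\infty^2$. If $\Phi$ is real-valued, then also*

$$\Big|Y_{t_1}-Y_{t_0}-\sum_J\gamma_t\Big|\lessapprox\sqrt{B_J}. \tag{9}$$

*Proof.* By Freedman (1975), a martingale with increments bounded by $a$ and total conditional variance at most $V$ exceeds $x$ with probability at most $\exp(-x^2/(2V+2ax))$.

The increments $\zeta_t=Y_{t+1}-Y_t$ have norm $O(\sigma_\infty)$ and conditional second moment $O(\sigma_2^2)$. This gives (9) and $\sum_J\|\zeta_t\|^2\lessapprox B_J$. For (8), apply the inequality to

$$\sum_J\langle Y_t,\zeta_t-\gamma_t\rangle\,\mathbf 1\{\|Y_t\|\le2^i\sigma_\infty\}$$

for each of the $O(\log m)$ relevant values of $i\ge0$. $\square$

**The good event.** Let $h_{\min}$ be the largest scale below $m^{-2/\alpha}$. At all scales down to $h_{\min}$, apply Lemma 2 to the following:

- the energies $\mathcal E$ and $W_h$;
- the local energies of Appendix A.2, with centres on the grid $\rho\mathbb Z^d$;
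- all translates of $P_rk$, $(I-S_r)k$ and $\theta_r$.

By Hölder continuity, it suffices to take the translates on a polynomially fine grid. A union bound then gives an event $\Omega$, of probability at least $1-m^{-4}$, on which all these estimates hold. We work on $\Omega$ until Appendix A.5.

For $W_h$ we have $\sigma_\infty^2=\sigma_2^2=\sum_\xi\lambda(\xi)(1-\hat\theta(h\xi))\lesssim h^\alpha$. Lemmas 1 and 2 therefore give

$$\mathcal E(t_1)+c\sum_J\|f_t\|_1\le\mathcal E(t_0)+\tilde O\Big(|J|+\sqrt{|J|\max\mathcal E}\Big), \tag{10}$$

$$W_h(t_1)+c\sum_J\int g_h\le W_h(t_0)+Ch\sum_J\|f_t\|_1+\tilde O\Big(|J|h^\alpha+\sqrt{|J|h^\alpha\max W_h}\Big), \tag{11}$$

with maxima over $[t_0,t_1]$. Since $\mathcal E(0)\lesssim1$ and $W_h(0)\lesssim h^2$, taking $t_0=0$ yields

$$\sum_{t<m}\|f_t\|_1\lessapprox m,\qquad \max_{t\le m}W_h(t)+\sum_{t<m}\int g_h\lessapprox mh^\alpha. \tag{12}$$

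### A.2 The Error Cannot Concentrate

Fix $h\le\rho$ and a centre $x_0$. Let $w_0\ge0$ be a Schwartz function, positive on $[-1,1]^d$, with spectrum in the unit ball. Let $w$ be the periodisation of $w_0((\cdot-x_0)/\rho)$, and put $\bar w(x):=(1+|x-x_0|/\rho)^{-2d-2}$. Let $M$ be the multiplier with symbol

$$\sqrt{\lambda(\xi)(1-\hat\theta(h\xi))}\ \big(1-\varphi(\rho\xi/2)\big).$$

The *local energy* is $\int w\,(MD_t)^2$. Its drift term in (8) is $2\int\psi q\,\mathcal Mf$, where $\mathcal Mf:=M(w\,M\lambda^{-1}f)$.

**Lemma 3.** *At every time,*

$$2\int\psi q\,\mathcal Mf\le-c\int wg_h+C\frac h\rho\sum_{r\le\rho}\min\Big(1,\frac hr\Big)\int\bar wg_r^*+C\rho^d\big(h^\alpha+h^2\|f\|_1\big).$$

*Proof.* For a function $u$, define

$$\mathcal L_uF(y):=\int\theta_h(y-z)\big(u(y)+u(z)\big)\Delta F\,dz .$$

Equivalently, with $[\cdot,\cdot]$ denoting the commutator,

$$\mathcal L_uF=2u\,a_hF-(a_hu)F+[a_h,u]F. \tag{13}$$

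By symmetry and Lemma 1(b),

$$\int\psi\,\mathcal L_{wq}f=\iint(wq)(y)\,\theta_h(y-z)\,\Delta f\,\Delta p\le-c\int wg_h+C\rho^dh^\alpha .$$

It remains to bound $\int\psi\,\mathcal R_qf$, where $\mathcal R_q:=2q\mathcal M-\mathcal L_{wq}$. This operator is linear in $q$ and annihilates constants.

Split $f$ into $F_\rho:=S_{\rho/16}f$ and the pieces $F_r:=P_rf$ with $r\le\rho/32$. For the piece indexed by $r$, write $q=q_1+q_2$ with $q_1:=S_{16r}q$. The sizes of $M$ and $M\lambda^{-1}$ at scale $r$ have product $O(\min(1,h^2/r^2))$.

**The terms with $q_2$.** Smoothness gives $\|q_2\|_{C^2}\lesssim r^{d+2}$. We also have $\|\nabla^jF_r\|_1\lesssim r^{-j}\|f\|_1$, and $\|a_hu\|\lesssim h^2\|\nabla^2u\|$ in both $L^1$ and $L^\infty$. Hence $\|\mathcal R_{q_2}F_r\|_1\lesssim h^2r^d\|f\|_1$. These terms sum to $O(h^2\rho^d\|f\|_1)$.

**The fine pieces.** Let $r\le\rho/32$. Multiplication by $w$ and $q_1$ keeps the spectrum of $F_r$ inside $\mathcal A_r$. If a multiplier $n$ has size $N$ and $u\in\{w,wq_1\}$, then (6) and the mean value theorem give

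$$|[n,u]F_r|\lesssim N\frac r\rho\,\bar w\cdot(\omega_r*|F_r|).$$

Taylor's theorem gives $|a_hu|\lesssim(h/\rho)^2\bar w$.

Now $\mathcal MF_r=w\,a_hF_r+[M,w]M\lambda^{-1}F_r$. In $\mathcal R_{q_1}F_r$ the leading term cancels against that of (13), leaving

$$|\mathcal R_{q_1}F_r|\lesssim\Big(\frac r\rho\min\Big(1,\frac{h^2}{r^2}\Big)+\frac{h^2}{\rho^2}\Big)\bar w\operatorname{osc}_rf\lesssim\frac h\rho\min\Big(1,\frac hr\Big)\bar w\operatorname{osc}_rf .$$

The function $\mathcal R_{q_1}F_r$ has spectrum in $\mathcal A_r$. In the integral we may therefore replace $\psi$ by a smooth frequency projection, which is $O(\operatorname{osc}_rp)$ by (6). Lemma 1(d) and $\omega_r*\bar w\lesssim\bar w$ give the term indexed by $r$ in the statement.

**The coarse piece.** Put $F:=F_\rho-(\omega_\rho*f)(x_0)$. Then

$$|\nabla^jF(x)|\lesssim\rho^{-j}(1+|x-x_0|/\rho)^{10d}\operatorname{osc}_\rho f(x_0).$$

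The function $w$ and its derivatives decay faster than any power. Using (6) for $\mathcal M$, and Taylor's theorem in (13), we obtain

$$|\mathcal R_{q_1}F(x)|\lesssim(h/\rho)^2\rho^d\,\omega_\rho(x-x_0)\operatorname{osc}_\rho f(x_0).$$

Moreover $\int\mathcal L_uF=0$ for every $u$, and $\int q_1\mathcal MF=0$ because the two spectra are disjoint. We may therefore subtract the constant $(\omega_\rho*\psi)(x_0)$ from $\psi$. By Lemma 1(d), the contribution is $O\big((h/\rho)^2\int\bar wg_\rho^*\big)$. $\square$

**Lemma 4.** *If $J=[t_0,t_1)\subset[0,m)$ and $|J|\ge h^{-d}$, then for every $x$,*

$$\max_{t_0\le t\le t_1}(P_hf_t(x))^2\lessapprox\min_{t_0\le t\le t_1}(P_hf_t(x))^2+h^\beta\sum_J\big((\omega_h*g_h^*)(x)+h^2\|f_t\|_1\big).$$

*Proof.* Apply (8) to $\Phi=P_hk(x-\cdot)$, between the times of the maximum and the minimum. Here $\sigma_\infty\lesssim h^\alpha$ and $\sigma_2^2\lesssim h^{\beta+\alpha}$, so $B_J\lesssim|J|h^{\beta+\alpha}$. This is covered by the right side, because $g_h^*\ge h^\alpha$.

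Subtracting the local mean of $\psi$ and using the smoothness of $q$ gives $|\gamma_t|\lesssim h^\beta(\operatorname{osc}_hp(x)+h^{d+2})$. Also $|Y_t|\lesssim\min(\operatorname{osc}_hf(x),h^{-d}\|f\|_1)$. Lemma 1(d) now bounds $|Y_t\gamma_t|$ as required. $\square$

Let $Z_t(x)$ be the supremum of $|P_hf_t|$ over the $h$-cube containing $x$. For a set $A$, let $V_r(A)$ be the total volume of the $r$-cubes that meet $A$.

**Proposition 1.** *For $h\ge m^{-1/d}$, all $t\le m$ and all unions $A$ of $h$-cubes,*

$$h^{-\beta}\int_AZ_t^2\lessapprox R\,mh^\alpha\max_{h\le r\le1}\frac hrV_r(A).$$

*Proof.* Assume $A\neq\emptyset$. Put $u_\rho(x):=(1+\operatorname{dist}(x,A)/\rho)^{-d-1}$ and

$$\Theta(\rho):=\max_{h_{\min}\le r\le\rho}r^{-\alpha}\sum_{t<m}\int u_\rho\,g_r .$$

Define $\Theta^*$ in the same way using $g_r^*$. Since $u_\rho$ increases with $\rho$, (5) gives

$$\Theta^*(\rho)\lesssim\max_{r\ge\rho}(\rho/r)\,\Theta(r). \tag{14}$$

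**Summing the local bounds.** Let $\rho\ge m^{-1/d}$, and consider the local energy with scales $h_{\min}\le h'\le\rho$. It starts at $O(\rho^dh'^2)$, and it has $\sigma_\infty^2\lesssim h'^\alpha$ and $\sigma_2^2\lesssim\rho^dh'^\alpha$. Apply (8) from time $0$, first up to the time of its maximum and then up to time $m$. Lemma 3 and (12) give

$$\sum_{t<m}\int wg_{h'}\le C\frac{h'}\rho\sum_{h_{\min}\le r\le\rho}\min\Big(1,\frac{h'}r\Big)\sum_{t<m}\int\bar wg_r^*+\tilde O(m\rho^dh'^\alpha).$$

The scales below $h_{\min}$ have been absorbed in the last term, using the Hölder bound $g_r^*\lesssim mr^\alpha$.

Multiply by $u_\rho(x_0)$ and sum over the grid of centres. The weighted sums of $w$ and of $\bar w$ are both comparable to $u_\rho$, and $\sum_{x_0}\rho^du_\rho(x_0)\lesssim V_\rho(A)$.

Now let $L\ge4$ be a power of two, and use this estimate with $L\rho$ in place of $\rho$. For $h'\le\rho$, the assumption $\alpha\le1$ gives

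$$\frac{h'}{L\rho}\sum_{r\le L\rho}\min\Big(1,\frac{h'}r\Big)\Big(\frac r{h'}\Big)^\alpha\lesssim\frac{\log L}L .$$

Hence, for $L\rho\le1$ and with $C$ independent of $L$,

$$\Theta(\rho)\le C\frac{\log L}L\,\Theta^*(L\rho)+\tilde O\big(mV_{L\rho}(A)\big). \tag{15}$$

**Inductive argument.** Put $\Gamma(\rho):=\max_{r\ge\rho}(\rho/r)^{1-\delta}V_r(A)$. We show, from coarse scales to fine, that $\Theta(\rho)\le Km\Gamma(\rho)$ for some $K\lessapprox1$.

For $L\rho>1$ this follows from (12), since $V_1(A)=1$. Otherwise, (14) and the inductive hypothesis give $\Theta^*(L\rho)\lesssim KmL^{1-\delta}\Gamma(\rho)$. Choose $L$, depending on $\delta$, so that the first term of (15) is at most $\frac12Km\Gamma(\rho)$. As $V_{L\rho}(A)\le L\Gamma(\rho)$, the induction closes.

**Overall bound.** By (14), $\Theta^*(h)\lessapprox m\Gamma(h)\le Rm\max_r(h/r)V_r(A)$. Apply Lemma 4 on $[0,m)$, using (12) and the fact that $P_hf_0$ is smaller than any power of $h$. The function $\omega_h*g_h^*$ varies by a bounded factor on each $h$-cube, and $\omega_h*\mathbf 1_A\lesssim u_h$. Integration over $A$ completes the proof. $\square$

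### A.3 Two Lemmas for Myopic Selection

In this subsection $s=1$. Then $p(x)=\mathbb E\,G(U_x)$, where $G(\tau):=b(1-\tau)^{b-1}$ and $U_x$ is uniform on $[\mu\{f<f(x)\},\mu\{f\le f(x)\}]$.

For $\tau\le\tau'$ we have $G(\tau)-G(\tau')\ge G(\tau)(\tau'-\tau)$, and both factors decrease in $\tau$. Chebyshev's association inequality gives

$$f(y)<f(z)\ \Longrightarrow\ p(y)-p(z)\ge\tfrac12\,p(y)\,\mu\{f(y)\le f\le f(z)\}. \tag{16}$$

By Markov's inequality, there is a constant $C_0$ such that

$$f(x)>C_0\|f\|_1\Rightarrow p(x)\le\tfrac18,\qquad f(x)<-C_0\|f\|_1\Rightarrow p(x)\ge\tfrac{15}8. \tag{17}$$

For an $r$-cube $Q$ with centre $x_Q$, let $\bar p_t(Q)$ be the average of $p_t$ under the measure $\theta_r(x_Q-\cdot)\,d\mu$. If $\bar p_t(Q)\ge\frac12$, then $p_t\ge\frac14$ on a set of volume $\gtrsim r^d$ within distance $O(r)$ of $Q$. If $\bar p_t(Q)\le\frac32$, the same is true of the condition $p_t\le\frac74$. By (9), if $|J|r^d\gtrsim R$ then

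$$\big|\operatorname{avg}_J\bar p_t(Q)-1\big|\le C|J|^{-1}\big|\theta_r*(D_{t_1}-D_{t_0})(x_Q)\big|+o(1). \tag{18}$$

Let $f^\Lambda$ denote $f$ truncated to $[-\Lambda,\Lambda]$. The first lemma controls $f^\Lambda$ and the second controls the remainder.

**Lemma 5.** *For $h\ge m^{-1/d}$ and $1\le\Lambda\le m^2$,*

$$\iint\omega_h(y-z)\,\mathbf 1\{p(y)\ge\tfrac14\}\,|\Delta f^\Lambda|\,dy\,dz\lessapprox\Big(\Lambda\int g_h^*\Big)^{1/2}.$$

*Proof.* Let $(y,z)$ have density $\omega_h(y-z)$, so that both marginals are uniform. For $0<\tau\le2\Lambda$, let $\pi(\tau)$ be the probability of the event $\{p(y)\ge\frac14,\ |\Delta f^\Lambda|>\tau\}$.

On this event, the closed interval between $f(y)$ and $f(z)$ contains one of at most $4\Lambda/\tau$ fixed multiples of $\tau$. Let $\eta$ be the $\mu$-probability that $f$ lies in that interval. Then $|\Delta p|\ge\eta/8$ by (16).

For any fixed $\vartheta$, the set of $x$ with $f(x)\le\vartheta$ and $\mu\{f(x)\le f\le\vartheta\}\le\eta_0$ has $\mu$-measure at most $\eta_0$. So the part of the event on which $\eta\le\eta_0$ has probability at most $C\eta_0\Lambda/\tau$. Taking $\eta_0=\pi(\tau)\tau/(2C\Lambda)$ gives

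$$\mathbb E\big[|\Delta p|\,\mathbf 1\{|\Delta f|>\tau\}\big]\gtrsim\pi(\tau)^2\tau/\Lambda .$$

Thus $\int\pi(\tau)^2\tau\,d\tau\lesssim\Lambda\int g_h^*$. The quantity to be bounded is $\int_0^{2\Lambda}\pi$. Use $\pi\le1$ on $[0,h]$ and Cauchy–Schwarz on $[h,2\Lambda]$. $\square$

**Lemma 6.** *Let $J=[t_0,t_1)$, and suppose that $J^+:=[t_0-|J|,t_1)\subset[0,m)$ and $R\le\Lambda\le|J|\rho^\beta$. There are unions $U_{t,\Lambda}$ of $\rho$-cubes, for $t\in J$, such that*

$$\operatorname{avg}_J|U_{t,\Lambda}|\lesssim\Lambda^{-1}\operatorname{avg}_{J^+}\|f_t\|_1,\qquad \operatorname{avg}_J\int_{U_{t,\Lambda}^c}(|f_t|-\Lambda)_+\lesssim\operatorname{avg}_{J^+}\int g_\rho^* .$$

*Proof.* Put $\tau:=\lfloor c_1\Lambda\rho^{-\beta}\rfloor$ and $I_t:=[t-\tau,t)$. The function $(I-S_\rho)k$ has $L^1$ norm $O(\rho^\beta)$ and supremum $O(\rho^\alpha)$. For small $c_1$, (9) therefore gives

$$\|(I-S_\rho)(f_t-f_{t'})\|_\infty\le Cc_1\Lambda+\tilde O(\sqrt\Lambda)\le\Lambda/4\qquad(t'\in I_t). \tag{19}$$

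For a $\rho$-cube $Q$, set

$$N_t(Q):=\|f_t\|_1+\sup_Q|S_\rho f_t|+\rho^\beta\big|(\theta_\rho*\lambda^{-1}f_t)(x_Q)\big| .$$

The symbol $\hat\theta(\rho\xi)/\lambda(\xi)$ has size $r^{-\beta}\min(1,(r/\rho)^{3d+2})$ at scale $r$. Summing (6) over $r$ shows that $\sum_Q\rho^dN_t(Q)\lesssim\|f_t\|_1$.

Call a time *calm* for $Q$ if $N_t(Q)\le c_2\Lambda$, where $c_2$ is small relative to $c_1$. Put $Q$ into $U_{t,\Lambda}$ unless $t$, $t-\tau$, and all but a fraction $1/(8b)$ of $I_t$ are calm. Markov's inequality gives the first claim.

Suppose that $Q\not\subset U_{t,\Lambda}$. By (18), the average of $\bar p(Q)$ over $I_t$ lies in $[\frac34,\frac54]$. Since $0\le\bar p\le b$, each of the conditions $\bar p\ge\frac12$ and $\bar p\le\frac32$ holds at calm times making up at least a fraction $1/(8b)$ of $I_t$. At any calm $t'\in I_t$ we have $C_0\|f_{t'}\|_1\le\Lambda/2$, and (19) gives $|f_t-f_{t'}|\le\Lambda/2$ on $Q$.

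Let $y\in Q$ satisfy $f_t(y)>\Lambda$, and take a calm $t'$ with $\bar p_{t'}(Q)\ge\frac12$. Then $p_{t'}(y)\le\frac18$ by (17). On a nearby set of volume $\gtrsim\rho^d$ we have $p_{t'}\ge\frac14$, and hence $f_{t'}\le\Lambda/2$. Thus $g_\rho^*(y)\gtrsim f_t(y)-\Lambda$ at time $t'$.

If $f_t(y)<-\Lambda$, argue in the same way with the times at which $\bar p\le\frac32$. In both cases $(|f_t(y)|-\Lambda)_+\lesssim\operatorname{avg}_{I_t}g_\rho^*(y)$. Integrate over $y$ and average over $t$. $\square$

### A.4 Proof of Theorems 1 and 3

Choose a scale $h_*\asymp m^{-1/(d+\alpha)}$ for Theorem 1, and $h_*\asymp m^{-1/(d+2\alpha)}$ for Theorem 3. Put

$$E_*:=mh_*^\alpha,\qquad H:=R^{12}E_* .$$

We prove that $\mathcal E(t)\le H$ on $\Omega$ for all $t\le m$. This suffices, because $ms\,\mathrm{MMD}_{\mu,k}(\nu_m)\le\sqrt{\mathcal E(m)}+C$, the MMD is bounded, and $\delta$ is arbitrarily small. The almost sure statements then follow from the Borel–Cantelli lemma.

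Suppose instead that $\mathcal E$ first exceeds $H$ at a time $T\le m$. Since $\sqrt{\mathcal E}$ has bounded increments, $\mathcal E\le2H$ up to time $T$. By (5), (10) and (11), every interval $I\subset[0,T)$ and every $r\ge h_*$ satisfy

$$\sum_I\|f_t\|_1\lessapprox H+|I|,\qquad\sum_I\int g_r^*\lessapprox H+|I|r^\alpha. \tag{20}$$

**Proposition 2.** *If $h\ge h_*$ and $I\subset[0,T)$ has length at least $R^{-2}Hh^{-\alpha}$, then $\operatorname{avg}_Ie_h\lessapprox R^{-2}H$.*

*Proof.* Put $\ell:=(h/h_*)^\alpha$, so that $mh^\alpha=\ell E_*$. Call a union $A$ of $h$-cubes *thin* if

$$V_r(A)\lessapprox R^4y\qquad\text{for all scales }r\ge h\text{ with }y:=\frac r{\ell h}\le1 .$$

By Proposition 1, a thin set satisfies $h^{-\beta}\int_AZ_t^2\lessapprox R^5E_*$ at all times. Since $V_r(A)\le|A|(\ell y)^d$, any union of $h$-cubes of volume $\lessapprox R^4\ell^{-d}$ is thin.

We repeatedly use the following observation. Suppose that $Z\le2F$ on a union $Y$ of $h$-cubes, where $F$ is constant on each cube. For $\eta>0$, let $A\subset Y$ be the set where $F>\eta^{-1}\int_YF$. Then

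$$|A|\le\eta,\qquad\int_YZ^2\le\int_AZ^2+\frac4\eta\Big(\int_YF\Big)^2. \tag{21}$$

**The case of Theorem 3.** Here $h^{-\beta}\ell^d\le h_*^{-\beta}\asymp E_*$. Since $\|Z_t\|_1\lesssim\|f_t\|_1$, (21) with $\eta=\ell^{-d}$ gives $e_h(t)\lessapprox E_*(R^5+\|f_t\|_1^2)$. By (20), $\|f_t\|_1\le R^4$ for all but a fraction $\tilde O(R^{-2})$ of $I$. At the other times, use $e_h\lesssim H$. This proves the claim.

**The case of Theorem 1.** Now $s=1$ and

$$h^{-\beta}\cdot h^\alpha\ell^d\le h_*^{-d}\asymp E_* . \tag{22}$$

Take an interval $J$ of length $n:=\lfloor R^{-4}Hh^{-\alpha}\rfloor$ with $J^+\subset I$. Let $\rho$ be the largest scale not exceeding $h^{1/2}$. Call a power of two $\Lambda\in[R,2R\ell^d]$ a *level*. By (22), Lemma 6 applies at every level.

There are $O(\log m)$ levels. By (20) and Markov's inequality, all but a fraction $1/(8b)$ of the times in $J$ are *good*, meaning that

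$$\|f\|_1\lessapprox R^4,\qquad\int g_h^*\lessapprox R^4h^\alpha,$$

and, at every level,

$$|U_\Lambda|\lessapprox R^4/\Lambda,\qquad\int_{U_\Lambda^c}(|f|-\Lambda)_+\lessapprox R^4h^{\alpha/2}.$$

Let $\mathcal V_t$ be the union of the $h$-cubes $Q$ with $\bar p_t(Q)\ge\frac12$.

**Bound at a good time.** We claim that

$$h^{-\beta}\int_{\mathcal V_t}Z_t^2\lessapprox R^8E_* . \tag{23}$$

Assign each $\rho$-cube to the smallest level $\Lambda$ for which neither it nor any neighbour lies in $U_\Lambda$. Let $Y_\Lambda$ be the union of the cubes assigned to $\Lambda$. Then $|Y_\Lambda|\lessapprox R^4/\Lambda$. The unassigned cubes have total volume $\lessapprox R^4\ell^{-d}$, so they form a thin set.

Fix a level. On $Y_\Lambda\cap\mathcal V_t$ we have $Z\le Z'+Z''$, where $Z'$ and $Z''$ are the suprema over $h$-cubes of $|P_hf^\Lambda|$ and $|P_h(f-f^\Lambda)|$. Clearly $Z'\lesssim\Lambda$.

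Since $P_h$ annihilates constants, $Z'\lesssim\int\omega_h(y-z)|\Delta f^\Lambda|\,dz$ for any $y$ within distance $O(h)$ of the cube. Average over those $y$ with $p(y)\ge\frac14$. Lemma 5 gives

$$\int_{\mathcal V_t}Z'\lessapprox(R^4\Lambda h^\alpha)^{1/2}.$$

The sets $Y_\Lambda$ and $U_\Lambda$ are at distance at least $\rho$, so

$$\int_{Y_\Lambda}Z''\lesssim\int_{U_\Lambda^c}(|f|-\Lambda)_++(h/\rho)^{9d}\|f\|_1\lessapprox R^4h^{\alpha/2}.$$

We distinguish three cases.

1. Where $Z''\ge Z'$, apply (21) with $F=Z''$ and $\eta=\ell^{-d}$. The set $A$ is thin, and the last term is $\lessapprox R^8h^\alpha\ell^d$.

2. Where $Z'>Z''$, if $\Lambda\le h^\alpha\ell^d$, the integral of $Z^2$ is $\lesssim\Lambda^2|Y_\Lambda|\lessapprox R^4h^\alpha\ell^d$.

3. Where $Z'>Z''$, if $\Lambda>h^\alpha\ell^d$, apply (21) with $F=Z'$ and $\eta=\Lambda\ell^{-d}$. The last term is $\lessapprox R^4h^\alpha\ell^d$.

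In the third case we must check that $A\subset Y_\Lambda$ is thin. This uses $d\ge2$. For $r\le\rho$,

$$V_r(A)\lessapprox\min(\Lambda y^d,R^4/\Lambda)\le R^2y^{d/2}\le R^4y .$$

For $r>\rho$,

$$V_r(A)\le|Y_\Lambda|(r/\rho)^d\lessapprox R^4y^d\,\ell^dh^{d/2}/\Lambda\le R^4y .$$

Summing over levels and using (22) proves (23).

**Removing the restriction to $\mathcal V_t$.** Let $A$ be the union of the $h$-cubes with $\operatorname{avg}_J\bar p_t<\frac34$. By (18), the function $u:=\theta_h*(D_{t_1}-D_{t_0})$ satisfies $|u(x_Q)|\gtrsim n$ on each of them. Sobolev embedding on each cube gives

$$\sum_Qh^d\,u(x_Q)^2\lesssim\sum_\xi(1+h|\xi|)^{2d}|\hat u(\xi)|^2\lesssim h^{-\beta}H .$$

Hence $|A|\lesssim h^{-\beta}H/n^2\lesssim\ell^{-d}$, and $A$ is thin.

Every other cube lies in $\mathcal V_t$ at good times making up at least a fraction $1/(8b)$ of $J$. Bound the minimum in Lemma 4 by the average over those times. With (23), this gives

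$$\max_Je_h\lessapprox R^8E_*+\sum_J\Big(\int g_h^*+h^2\|f_t\|_1\Big).$$

Finally, tile $I$ by such intervals $J$. This leaves at most $2n$ times, at which we use $e_h\lesssim H$. By (20),

$$\operatorname{avg}_Ie_h\lessapprox R^8E_*+\frac n{|I|}\big(H+|I|h^\alpha\big)\lessapprox R^{-2}H .\qquad\square$$

**From averages to every time.** Write $\overline W_h:=\max_{t\le T}W_h(t)$, and let $h_1$ be the largest scale not exceeding $R^{-1/3}$. For $h_*\le h\le h_1$, the rapid decay of $\hat\theta$ gives

$$\mathcal E(t)-W_h(t)\lesssim\sum_{r\ge hR^{-1/3}}e_r(t)+R^{-2}H\qquad(t\le T).$$

Put $n_h:=\lceil R^{-3/2}Hh^{-\alpha}\rceil$. On any interval of this length in $[0,T)$, Proposition 2 applies to each $r\ge h_*$ in the sum. The scales $r<h_*$ contribute $\tilde O(E_*)$, by (12).

Hence, for each $t\le T$, there is a time $t_0\in[t-n_h,t]$ with

$$\mathcal E(t_0)\le\overline W_h+\tilde O(R^{-2}H).$$

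If $t<n_h$, simply take $t_0=0$. Apply (11) and (20) on $[t_0,t)$, using $W_{2h}\le\mathcal E$, to obtain

$$\overline W_{2h}\le\overline W_h+\tilde O(R^{-1/3}H).$$

At $h=h_1$ we have $n_h\lesssim H/R$, and (10) gives $\mathcal E(T)\le\overline W_{h_1}+\tilde O(R^{-1/2}H)$ in the same way.

There are $O(\log m)$ scales, and $\overline W_{h_*}\lessapprox E_*$ by (12). Therefore $\mathcal E(T)\lessapprox R^{-1/3}H$. For large $m$ this contradicts $\mathcal E(T)>H$. $\square$

### A.5 Proof of Theorem 2

From now on $m\ge1$ is arbitrary, and constants depend only on $k$, $\mu$ and $s$.

**Lemma 7.** *There is an integer $n$ with the following property. For real $\zeta$ with $|\zeta|\ge1$ and measurable $\chi$ with $|\chi|\le1$, the function $\Psi(x):=\int e^{i\zeta k(x-z)}\chi(z)\,dz$ satisfies $\int|\Psi|^n\lesssim|\zeta|^{-d}$.*

*Proof.* We first show that, for some $\gamma>0$ and uniformly over unit vectors $e$,

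$$\big|\{z:|\nabla^2k(z)e|\le\eta\}\big|\lesssim\eta^\gamma\qquad(0<\eta<1). \tag{24}$$

The function $\nabla^2k\,e$ is analytic and not identically zero on the connected set $\mathbb T\setminus\{0\}$. So at each $(z,e)$, some directional derivative of some component is nonzero. A function whose $j$th directional derivative is bounded away from zero on a ball has sublevel sets of volume $O(\eta^{1/j})$ there. By compactness, (24) holds outside any fixed neighbourhood of $0$.

Near $0$, if $\alpha<1$, then $|\nabla^2k(z)e|\gtrsim|z|^{\alpha-2}$. If $\alpha=1$, then $|z|\nabla^2k(z)e$ is analytic in polar coordinates up to radius zero, and the preceding argument applies in those coordinates. This proves (24).

Let $0<|a|\le c\eta^4$ and $e:=a/|a|$. Where $|z|\ge\eta$ and $|\nabla^2k(z)e|\ge\eta$, the phase $k(z+a)-k(z)$ has gradient at least $\eta|a|/2$ and Hessian $O(\eta^{-3}|a|)$. Insert a smooth cutoff to this region, with gradient $O(\eta^{-C})$, and integrate by parts once. By (24),

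$$\Big|\int e^{i\zeta(k(z+a)-k(z))}dz\Big|\lesssim\eta^\gamma+\eta^d+\frac{\eta^{-C}}{|\zeta||a|}.$$

Given $\tau\in(0,1]$, a suitable choice of $\eta$ makes the left side at most $\tau^2/2$ whenever $C\tau^{-C}/|\zeta|\le|a|\le c\tau^C$.

Suppose that $N$ points with $|\Psi|\ge\tau$ have all their pairwise distances in this range. Cauchy–Schwarz gives $(N\tau)^2\le N+N^2\tau^2/2$, so $N\le2\tau^{-2}$. Cover $\mathbb T$ by balls of diameter $c\tau^C$, and take a maximal separated set of such points in each ball. This gives $|\{|\Psi|\ge\tau\}|\lesssim\tau^{-C'}|\zeta|^{-d}$. Any $n>C'$ will do. $\square$

**Bounding the dissipation.** In Lemma 1, the constants in (a) do not depend on $b$, and the error terms in (c) are at most linear in $b$. Summing the expected increments of $\mathcal E$ and then of $W_h$ gives

$$\sum_{t<m}\mathbb E\|f_t\|_1\lesssim m,\qquad\sum_{t<m}\mathbb E\int g_h\lesssim b\,mh^\alpha. \tag{25}$$

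**Near ties are rare.** Take $n$ from Lemma 7. For $t\ge n$ put $\tilde p_t:=\mathbb E[p_t\mid\mathcal F_{t-n}]$. Fix $y,z$ with $|y-z|\lesssim h$. Then $\Delta f_t=\Delta f_{t-n}+O(h^\alpha)$.

By (7), moving $X_1$ from $y$ to $z$ can change $v_1$ only if

$$|O_y(v)-O_y(v')|\le\eta:=C\big(|\Delta f_{t-n}|+h^\alpha\big) \tag{26}$$

for some $v,v'$ with $v_1\neq v_1'$. In that case $v_j\neq v'_j$ for some $j\ge2$ as well.

Condition on $\mathcal F_{t-n}$. Take a union bound over $v$, $v'$ and the multiplicity vectors of the last $n$ iterations, which gives at most $b^{(n+2)s}$ terms. In each term the multiplicities are fixed and all candidates are independent.

From each of the last $n$ mini-batches, pick a candidate $z_i$ of positive multiplicity. Condition on everything except $x:=X_j$ and $z_1,\dots,z_n$. The difference in (26) then has the form

$$u_0(x)+\sum_{i=1}^n\big(c_i\,k(x-z_i)+u_i(z_i)\big),$$

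with nonzero integers $c_i$ and measurable functions $u_i$.

By Lemma 7 and Hölder's inequality, its characteristic function is $O(\min(1,|\zeta|^{-d}))$. This is integrable because $d\ge2$, so the difference has a uniformly bounded density. Hence $|\Delta\tilde p_t|\lesssim b^C\eta$.

Multiply this by $|\Delta\tilde p_t|\le\mathbb E[|\Delta p_t|\mid\mathcal F_{t-n}]$ and use (25). We obtain

$$\sum_{n\le t<m}\mathbb E\iint\theta_h(y-z)\,|\Delta\tilde p_t|^2\lesssim b^Cmh^\alpha. \tag{27}$$

**Overall bound.** Write $ms(\nu_m-\mu)=\mathcal N+q\sum_{t<m}\psi_t$, where $\mathcal N$ is a sum of martingale differences.

The functions $p_t-\tilde p_t$ are orthogonal in expectation when their indices differ by at least $n$. For any function $u$, Parseval's identity gives $\|P_hu\|_2^2\lesssim\iint\theta_h(y-z)|\Delta u|^2$. Apply this to $u=q(\tilde p_t-s)$. With (27) and Cauchy–Schwarz in $t$, we find

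$$\mathbb E\Big\|P_h\Big(q\sum_{t<m}\psi_t\Big)\Big\|_2^2\lesssim b^C\big(m+m^2h^\alpha\big). \tag{28}$$

The kernel of $P_h^2$ has value $\gtrsim h^{-d}$ at zero and has bounded $L^1$ norm. Expanding the square therefore gives

$$\mathbb E\Big[\big\|P_h\textstyle\sum_jv_j\delta_{X_j}\big\|_2^2\ \Big|\ \mathcal F_t\Big]\ge ch^{-d}-Cb^2 .$$

The conditional mean $P_h(qp_t)$ has squared norm $O(b^2)$. Hence

$$\mathbb E\|P_h\mathcal N\|_2^2\ge m\big(ch^{-d}-Cb^2\big). \tag{29}$$

Choose a scale $h$ within a factor of two of $c'b^{-C'}m^{-1/\beta}$, with $c'$ small and $C'$ large. Then the right side of (29) is $\gtrsim mh^{-d}$, and it is at least four times the bound in (28). The triangle inequality and (1) give

$$(ms)^2\,\mathbb E\big[\mathrm{MMD}_{\mu,k}(\nu_m)^2\big]\gtrsim h^\beta\cdot mh^{-d}=mh^\alpha\gtrsim b^{-C}m^{1-\alpha/\beta},$$

which is the claimed bound. $\square$
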